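# Exact Learning Rates for Hermite Learning with Gradient Data on Arbitrary Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the minimax risk of Hermite learning under the hypotheses of Sheng, Wang and Xiang, whose covering number condition concerns function values only. For every compact input set and every sample size, the risk is given up to constant factors by a packing quantity of the set, and the clipped Hermite algorithm attains it. Explicit optimal rates are derived for Lipschitz domains, Hölder domains and general compact sets.

**Keywords** Hermite learning, Gradient data, Minimax rate, Covering number, Effective dimension, Reproducing kernel Hilbert space

**2020 MR Subject Classification** 41A25, 41A46, 46E22, 62G08, 68Q32

## 1 Introduction

Hermite learning (see [1–3]) recovers a function and its gradient from noisy samples of both. We ask how fast this can be done when only the capacity of the function values is known.

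Let $X\subset[0,1]^d$ be a nonempty compact set, $Y=[-M,M]^{d+1}$, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $X\times Y$. We write $|\cdot|$ for the Euclidean norm, $B(x,h)$ for an open ball, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X;\mathbb R^{d+1})$. For a differentiable $f$ put $\vec f=(f,\nabla f)$. The target is
$$\vec f_\rho(x)=\int_Y y\,d\rho(y|x).$$

Fix an integer $r\ge2$. Let $K$ be a positive semi-definite kernel on $\mathbb R^d$ with continuous derivatives satisfying
$$|\partial_x^\nu\partial_{x'}^{\nu'}K(x,x')|\le\kappa^2,\qquad |\nu|,|\nu'|\le r.\tag{1.1}$$
The smoothness assumed in [3] is $r=2$. We define $K$ beyond $X$ so that gradients make sense on any compact set; a kernel given near $X$ can be multiplied by a cutoff in each variable. The reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ satisfies (see [4, Corollary 4.36])
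$$\|f\|_{C^r}:=\max_{|\nu|\le r}\sup_{\mathbb R^d}|\partial^\nu f|\le\kappa\|f\|_K.$$
The Hermite learning algorithm is
$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\frac1m\sum_{i=1}^m|y_i-\vec f(x_i)|^2+\lambda\|f\|_K^2.\tag{1.2}$$

Let $\mathcal N(\mathcal B_1,\eta)$ be the least number of closed balls of radius $\eta$ in $C(X)$ that cover the unit ball $\mathcal B_1$ of $\mathcal H_K$. For fixed $s,c_s>0$, denote by $\mathcal K$ the class of kernels satisfying (1.1) and
$$\log\mathcal N(\mathcal B_1,\eta)\le c_s\eta^{-s},\qquad\eta>0.\tag{1.3}$$
For fixed $0<\beta\le1$ and $c_\beta>0$, denote by $\mathcal P(K)$ the class of measures $\rho$ with
$$D(\lambda):=\inf_{f\in\mathcal H_K}\big(\|\vec f-\vec f_\rho\|_\rho^2+\lambda\|f\|_K^2\big)\le c_\beta\lambda^\beta,\qquad\lambda>0.\tag{1.4}$$
Since $D$ is concave and nonnegative, an exponent $\beta>1$ would force $\vec f_\rho=0$.

The main theorem of Sheng, Wang and Xiang [3] states that, when $\lambda$ is at most a constant multiple of $D(\lambda)$, with confidence $1-\delta$,
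$$\|\vec f_{z,\lambda}-\vec f_\rho\|_\rho^2\le D(\lambda)+\frac{C\sqrt{D(\lambda)}}{\lambda^2\sqrt m}\Big(m^{-\frac12}+m^{-\frac1{2+s}}\Big)\log^2\frac4\delta.\tag{1.5}$$
For $\beta=1$ the resulting rate is never better than $m^{-2/5}$. In that case Shi, Guo and Zhou [2] obtain $m^{-1/2}$ without any capacity condition. The recent papers [5–6] treat general differential data, and the bound of [6] for the joint squared error of values and derivatives also contains the term $m^{-1/2}$.

Faster rates are known for particular Sobolev-type classes (see [7]). They also follow from the general theory of ridge regression (see [8–9]), provided that the effective dimension of the pairs $(f,\nabla f)$ is known. Condition (1.3) does not mention gradients, and the aim of this paper is to find exactly what it implies about them. The answer depends on the shape of $X$.

Put
$$a=\max\Big\{\frac1s-\frac12,\ \frac rd\Big\}.$$
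We call a compactly supported $\psi\in C^r(\mathbb R^d)$ an *$(\varepsilon,t)$-bump* if
$$\|\psi\|_{C^r}\le1,\qquad\max_X|\psi|\le\varepsilon,\qquad\max_X|\vec\psi|\ge t.$$
Let $\tau_n=\tau_n(X)$ be the supremum of all $t\ge0$ for which there are $n$ disjoint open balls, each containing the support of an $(n^{-a},t)$-bump. This sequence involves neither $K$ nor $\rho$. It is nonincreasing and at most $\sqrt{d+1}$. Define
$$\Lambda(\lambda)=\min_{n\ge1}\Big(n+\frac{\tau_n^2}\lambda\Big),\qquad n_m=\min\Big\{n\ge1:\Big(\frac{\tau_n^2}n\Big)^\beta\le\frac nm\Big\}.\tag{1.6}$$

Let $\pi$ be the nearest point projection of $\mathbb R^{d+1}$ onto $Y$. Unless stated otherwise, positive constants $c,C,C_0$ and those implied by $\asymp$ depend only on $d,r,\kappa,s,c_s,M,\beta,c_\beta$. In particular, they do not depend on $X$.

**Theorem 1.1** *Let $K\in\mathcal K$ and let $\rho$ be arbitrary. If $0<\delta<1$ and $\frac{C_0}m\log\frac{4m}\delta\le\lambda\le1$, then with confidence $1-\delta$,*
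$$\|\vec f_{z,\lambda}-\vec f_\rho\|_\rho^2\le D(\lambda)+\frac Cm\Big(\Lambda(\lambda)+\frac{D(\lambda)}\lambda\Big)\log\frac4\delta.\tag{1.7}$$
*Moreover, for every $\lambda>0$,*
$$E\|\pi\vec f_{z,\lambda}-\vec f_\rho\|_\rho^2\le D(\lambda)+\frac{C\Lambda(\lambda)}m.\tag{1.8}$$

Our main result says that no method does better under these hypotheses. Let
$$\mathcal R_m(K)=\inf_{g_z}\sup_{\rho\in\mathcal P(K)}E\|g_z-\vec f_\rho\|_\rho^2,$$
where the infimum is over all estimators $g_z:X\to\mathbb R^{d+1}$, which may depend on $K$.

**Theorem 1.2** *For every nonempty compact $X\subset[0,1]^d$ and every $m\ge1$,*
$$c\,\frac{n_m}m\le\sup_{K\in\mathcal K}\mathcal R_m(K)\le C\,\frac{n_m}m.\tag{1.9}$$
*The upper bound is attained by $\pi\vec f_{z,\lambda}$ with $\lambda=(n_m/m)^{1/\beta}$. The lower bound on the error also holds with probability at least $1/7$, and it uses only measures with $\vec f_\rho=\vec f$ for some $f\in\mathcal H_K$. Furthermore, there is a single $K^*\in\mathcal K$ such that for all $m$,*
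$$\mathcal R_m(K^*)\ge c\,\frac{n_m}m(\log2m)^{-4\beta(1+1/s)}.\tag{1.10}$$

To compute $\tau_n$ we need two geometric notions. We call $x\in X$ *$(h,w)$-flat* if some $F\in C^2(B(x,h))$ has second partial derivatives bounded by $1/h$ and satisfies
$$F(x)=0,\qquad|\nabla F(x)|=1,\qquad|F|\le w\ \text{ on }X\cap B(x,h).$$
Thus, near $x$, the set $X$ lies within a distance of order $w$ of a hypersurface with curvature $O(1/h)$.

For $0<\alpha\le1$, we say that $X$ has the *$\alpha$-cusp property* if there are $c_0\in(0,1]$, finitely many sets $X_l$ of diameter at most $c_0$ with union $X$, and unit vectors $e_l$ such that
$$B(x+ue_l,\ c_0u^{1/\alpha})\subset X,\qquad x\in X_l,\quad0<u\le c_0.\tag{1.11}$$
The closure of a bounded domain with $\alpha$-Hölder boundary has this property. Lipschitz domains correspond to $\alpha=1$.

**Theorem 1.3** (i) *For every $s$, we have $\sup_X\tau_n(X)\asymp n^{-(r-1)/d}$.*

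(ii) *Let $r=2$, and let $\varphi_n$ be the supremum of all $h\in(0,1]$ for which $X$ contains $n$ points that are $(h,n^{-a}/h)$-flat and at mutual distance at least $2h$, with $\sup\emptyset=0$. Then $\tau_n\asymp\varphi_n$.*

(iii) *If $X$ has the $1$-cusp property, then $\tau_n\asymp n^{-a(r-1)/r}$.*

(iv) *Let $r=2$, $d\ge2$ and $0<\alpha<1$. If $X$ has the $\alpha$-cusp property, then $\tau_n\le Cn^{-b_\alpha}$, where*
$$b_\alpha=\min\Big\{\frac a2,\ \max\Big\{\frac{\alpha a}{1+\alpha},\ \frac{1+\alpha a}{d+\alpha}\Big\}\Big\}.\tag{1.12}$$
*For the closure of a suitable $\alpha$-Hölder domain, $\tau_n\ge cn^{-b_\alpha}$ for all $n$.*

*In* (iii) *and* (iv) *the constants also depend on $X$ and $\alpha$.*

Some comments on these theorems follow.

(1) If $\tau_n\asymp n^{-b}$, then the minimax risk (1.9) has the order
$$m^{-\frac\beta{\beta+p}},\qquad p=\frac1{1+2b}.\tag{1.13}$$
For $r=2$ the exponents are as follows.

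| Input set | $p$ |
|---|---|
| every Lipschitz domain | $\min\{2s/(s+2),\ d/(d+2)\}$ |
| worst $\alpha$-Hölder domain | $1/(1+2b_\alpha)$ |
| supremum over compact sets | $d/(d+2)$ |

So on general compact sets (1.3) gives no gain, however small $s$ is. Hölder domains share the Lipschitz rate exactly when $a\le2/(d-\alpha)$.

(2) We have $\Lambda(\lambda)+D(\lambda)/\lambda\le C/\lambda$ for $\lambda\le1$. Hence, under the side condition of (1.5), the last term of (1.7) is at most $C\sqrt\lambda$ times that of (1.5). For the small $\lambda$ excluded from (1.7), the bound (1.5) is at least a positive constant. We note that the proof of [3, (2.28)] applies the exponent $s$ to a class built from gradients. Our lower bounds show that gradients do not inherit this exponent in general.

(3) The natural way to apply [8–9] on a Lipschitz domain, with $r=2$, is the Landau–Kolmogorov inequality. It gives the covering exponent $2s$ for gradients, hence $p=s$, while smoothness alone gives $p=d/(d+2)$. The exact exponent is strictly smaller than both whenever $s<2d/(d+4)$. For example, let $d=4$, $s=1/2$ and $\beta=1$. Then (1.5) gives $m^{-9/25}$, [2] gives $m^{-1/2}$, and the combination just described gives $m^{-2/3}$. The optimal rate is $m^{-5/7}$.

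(4) If $\beta+p>1$, in particular if $\beta=1$, then (1.7) with $\lambda=m^{-1/(\beta+p)}$ shows that the unmodified algorithm attains (1.13) with high confidence for large $m$. For $\beta+p\le1$ our matching upper bound uses clipping and holds in expectation. The lower bounds concern the worst kernel and marginal distribution allowed by the hypotheses; a particular pair may admit faster rates.

(5) The new ingredients are the transfer of capacity from values to gradients (Lemmas 2.2–2.3), the matching construction, and Theorem 1.3. The passage from effective dimension to error bounds follows [8, 10] for (1.7), and the leave-one-out method of [9, 11] for (1.8).

## 2 Proofs

Define $J_x:\mathcal H_K\to\mathbb R^{d+1}$ by $J_xf=\vec f(x)$, so that $\|J_x\|^2\le(d+1)\kappa^2$. For a probability measure $\mu$ on $X$ put
$$T_\mu=\int_XJ_x^*J_x\,d\mu,\qquad N_\mu(\lambda)=\operatorname{tr}\big(T_\mu(T_\mu+\lambda)^{-1}\big).$$
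We write $T$ for $T_{\rho_X}$ and $T_z$ for the operator of the empirical measure. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in $B(0,1)$ and equal to $1$ near $0$.

The first lemma concerns function values. The loss of $\sqrt n$ between entropy and linear approximation is known (see [12]). We include a volume argument of the kind used for greedy algorithms in [13].

**Lemma 2.1** *For $K\in\mathcal K$ and $n\ge1$ there is a subspace $V\subset\mathcal H_K$ with $\dim V\le Cn$ such that, for all $f\perp V$,*
$$\max_X|f|\le Cn^{-a}\|f\|_K,\qquad\max_X|\vec f|\le Cn^{-1/d}\|f\|_K.$$

**Proof** Divide $[0,1]^d$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Include in $V$ the representers of the functionals $f\mapsto\partial^\nu f(x)$, where $|\nu|<r$ and $x$ is the centre of a cube. For $f\perp V$, Taylor's formula gives $|f|\le Cn^{-r/d}\|f\|_K$ and $|\nabla f|\le Cn^{-(r-1)/d}\|f\|_K$ on $X$.

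Next, write $K_x=K(x,\cdot)$ and choose $x_1,\dots,x_n\in X$ successively, with $x_j$ maximizing the distance from $K_x$ to $\operatorname{span}\{K_{x_i}:i<j\}$. Call this maximum $\sigma_j$; then $\sigma_1\ge\dots\ge\sigma_n$. Include all $K_{x_j}$ in $V$, so that $\max_X|f|\le\sigma_n\|f\|_K$ for $f\perp V$.

The Gram determinant of the $K_{x_j}$ is $\prod_j\sigma_j^2$, and the unit ball of $\mathbb R^n$ contains a cube of side $2/\sqrt n$. Hence the ellipsoid $\{(f(x_j))_{j=1}^n:f\in\mathcal B_1\}$ has volume at least $(2\sigma_n/\sqrt n)^n$. By (1.3) with $\eta=(c_s/n)^{1/s}$, it is covered by at most $e^n$ cubes of side $2\eta$. Therefore $\sigma_n\le e\,c_s^{1/s}n^{1/2-1/s}$. $\square$

The next lemma holds on every compact set. The idea of counting disjoint test functions is familiar from the Fefferman–Phong eigenvalue estimates (see [14]).

**Lemma 2.2** *Let $t>\tau_n$. There is a set $S\subset\mathbb R^d$ of fewer than $n$ points with the following property. If $\|f\|_{C^r}\le1$, $\max_X|f|\le n^{-a}$, and $\partial^\nu f=0$ on $S$ for all $|\nu|<r$, then $\max_X|\vec f|\le Ct$.*

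**Proof** Call an open ball active if it contains the support of an $(n^{-a},t)$-bump $\psi$. Since $\vec\psi$ is $C$-Lipschitz and vanishes outside the ball, every active ball has radius at least $ct$.

Select balls $B_1,B_2,\dots$ as follows. Among the active balls disjoint from those already selected, take one whose radius is at most twice the infimum of their radii. As $t>\tau_n$, this stops after fewer than $n$ selections. Let $S$ be the set of centres.

An active ball of radius $h$ meets some selected ball. If $B_j$ is the first one it meets, then it was a candidate at step $j$, so $B_j$ has radius at most $2h$. Thus the centre of any active ball of radius $h$ is at distance less than $3h$ from $S$.

Let $x\in X$. If $x\in S$, then $\vec f(x)=0$. Otherwise put $h=\frac13\min\{1,\operatorname{dist}(x,S)\}$, where $\operatorname{dist}(x,\emptyset)=\infty$. By the above, $B(x,h)$ is not active. On this ball,
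$$|\partial^\nu f|\le Ch^{r-|\nu|},\qquad|\nu|\le r.$$
This is trivial if $h=1/3$, and otherwise follows from Taylor's formula at a point of $S$ nearest to $x$.

By the Leibniz rule there is a constant $C_1\ge1$ such that $\psi=C_1^{-1}f\,\chi((\cdot-x)/h)$ has $\|\psi\|_{C^r}\le1$. Also $\max_X|\psi|\le n^{-a}$, and the support of $\psi$ lies in $B(x,h)$. Since this ball is not active, $|\vec f(x)|=C_1|\vec\psi(x)|<C_1t$. $\square$

**Lemma 2.3** *For $K\in\mathcal K$, every probability measure $\mu$ on $X$ and every $\lambda>0$, we have $N_\mu(\lambda)\le C\Lambda(\lambda)$.*

**Proof** Fix $n$ and $t>\tau_n$. Enlarge the space $V$ of Lemma 2.1 by the representers of $f\mapsto\partial^\nu f(x)$ for $x\in S$, $|\nu|<r$. Still $\dim V\le Cn$. Let $Q$ be the orthogonal projection onto $V^\perp$. Applying Lemma 2.2 to a fixed small multiple of each unit vector of $V^\perp$, we get $\|J_xQ\|\le Ct$ on $X$.

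The operator $T_\mu(T_\mu+\lambda)^{-1}$ is bounded above by both $I$ and $T_\mu/\lambda$. Computing its trace on $V$ and $V^\perp$, and using that $J_x$ has rank at most $d+1$, we obtain
$$N_\mu(\lambda)\le\dim V+\frac{d+1}\lambda\int_X\|J_xQ\|^2d\mu\le C\Big(n+\frac{t^2}\lambda\Big).$$
Let $t\downarrow\tau_n$ and minimize over $n$. $\square$

**Lemma 2.4** (i) (see [10, Lemma 2]) *Let $\xi_1,\dots,\xi_m$ be independent copies of a Hilbert space valued variable $\xi$ with $\|\xi\|\le\widetilde M$. With confidence $1-\delta$,*
$$\Big\|\frac1m\sum_{i=1}^m\xi_i-E\xi\Big\|\le\frac{2\widetilde M\log(2/\delta)}m+\sqrt{\frac{2E\|\xi\|^2\log(2/\delta)}m}.$$

(ii) (see [15, Theorem 1.1]) *Let $W_i$ be independent positive semi-definite $k\times k$ matrices with $\|W_i\|\le R$ and $\sum_iEW_i=I$. Then $\sum_iW_i\succeq I/2$ with probability at least $1-ke^{-1/(8R)}$.*

**Lemma 2.5** *Under the conditions of* (1.7), *with $C_0\ge1$ large enough, $T+\lambda\preceq13(T_z+\lambda)$ with confidence $1-\delta/2$.*

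**Proof** By Lemma 2.1 there is a subspace $V$ with $\dim V\le C\lambda^{-d/2}\le Cm^{d/2}$ such that $\max_X|\vec g|^2\le\lambda\|g\|_K^2$ for $g\perp V$. Let $P$ be the projection onto $V$. On $V$ define
$$A=PTP+\lambda,\qquad W_i=\frac1mA^{-1/2}(PJ_{x_i}^*J_{x_i}P+\lambda)A^{-1/2}.$$
Then $\|W_i\|\le C/(m\lambda)$. By Lemma 2.4(ii), outside an event of probability at most $Cm^{d/2}e^{-cm\lambda}\le\delta/2$,
$$\langle Tv,v\rangle_K\le2\langle T_zv,v\rangle_K+\lambda\|v\|_K^2,\qquad v\in V.$$
Let $\|f\|_K=1$ and $v=Pf$. Both quadratic forms are at most $\lambda$ at $f-v$, so
$$\langle Tf,f\rangle_K\le2\langle Tv,v\rangle_K+2\lambda\le4\langle T_zv,v\rangle_K+4\lambda\le8\langle T_zf,f\rangle_K+12\lambda.\qquad\square$$

Let $f_\lambda$ be the minimizer in the definition of $D(\lambda)$.

**Lemma 2.6** *Under the conditions of* (1.7), *with confidence $1-\delta$,*
$$\|(T+\lambda)^{1/2}(f_{z,\lambda}-f_\lambda)\|_K^2\le\frac Cm\Big(\Lambda(\lambda)+\frac{D(\lambda)}\lambda\Big)\log\frac4\delta.\tag{2.1}$$

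**Proof** The optimality conditions give $\lambda f_\lambda=E\,J_x^*(y-\vec f_\lambda(x))$ and
$$(T_z+\lambda)(f_{z,\lambda}-f_\lambda)=\frac1m\sum_{i=1}^mJ_{x_i}^*(y_i-\vec f_\lambda(x_i))-\lambda f_\lambda.$$
Put $U_x=(T+\lambda)^{-1/2}J_x^*$ and $\xi=U_x(y-\vec f_\lambda(x))$. On the event of Lemma 2.5, the left side of (2.1) is at most $13^2\|\frac1m\sum_i\xi_i-E\xi\|_K^2$.

We have $\|U_x\|^2\le C/\lambda$, $E\|U_x\|^2\le N_{\rho_X}(\lambda)$ and $\|f_\lambda\|_K^2\le D(\lambda)/\lambda$. Hence $\|\xi\|_K^2\le C\lambda^{-1}(1+D(\lambda)/\lambda)$. Writing $y-\vec f_\lambda=(y-\vec f_\rho)+(\vec f_\rho-\vec f_\lambda)$ and using Lemma 2.3, we also get
$$E\|\xi\|_K^2\le CN_{\rho_X}(\lambda)+\frac C\lambda\|\vec f_\lambda-\vec f_\rho\|_\rho^2\le C\Big(\Lambda(\lambda)+\frac{D(\lambda)}\lambda\Big).$$
Apply Lemma 2.4(i) with $\delta/2$, and use $\log(4/\delta)\le m\lambda$ and $\Lambda\ge1$. $\square$

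We turn to the lower bound. The count in the next proof is a form of Schütt's entropy estimate (see [16]).

**Lemma 2.7** *There is a constant $\gamma_0\in(0,1]$ such that, for any $n\ge1$, $t>0$ and $(n^{-a},t)$-bumps $\psi_1,\dots,\psi_n$ with disjoint supports, the kernel $K(x,x')=\gamma_0^2\sum_j\psi_j(x)\psi_j(x')$ belongs to $\mathcal K$.*

**Proof** Since the supports are disjoint, (1.1) holds if $\gamma_0\le\kappa$. Also
$$\mathcal B_1=\Big\{\gamma_0\sum_ju_j\psi_j:\ u\in\mathbb R^n,\ |u|\le1\Big\}.$$
One ball covers $\mathcal B_1$ if $\eta\ge\gamma_0$, so let $\eta<\gamma_0$ and put $v=\eta n^a/\gamma_0$. Rounding each $u_j$ towards zero to a multiple of $v$ changes the function by at most $\eta$ on $X$. Hence, for every $\theta>0$,
$$\mathcal N(\mathcal B_1,\eta)\le\#\{k\in\mathbb Z^n:|k|^2\le v^{-2}\}\le e^{\theta/v^2}\Big(\sum_{j\in\mathbb Z}e^{-\theta j^2}\Big)^n.$$
The logarithm of the last sum is at most $C\theta^{-1/(2a)}$, since it grows logarithmically as $\theta\to0$ and decays exponentially as $\theta\to\infty$. Taking $\theta=(nv^2)^{2a/(2a+1)}$ gives
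$$\log\mathcal N(\mathcal B_1,\eta)\le Cn(nv^2)^{-\frac1{2a+1}}=C(\gamma_0/\eta)^{\frac2{2a+1}}\le C(\gamma_0/\eta)^s.$$
Here $C$ depends only on $a$, so (1.3) holds for small $\gamma_0$. $\square$

**Lemma 2.8** *Let $\psi_1,\dots,\psi_n$ be as in Lemma* 2.7 *and $0<\gamma\le1$. Suppose that $K\in\mathcal K$ satisfies $\|\sum_ju_j\psi_j\|_K\le|u|/\gamma$ for all $u\in\mathbb R^n$. For every estimator $g_z$ there is $\rho\in\mathcal P(K)$, with $\vec f_\rho=\vec f$ for some $f\in\mathcal H_K$, such that with probability at least $1/7$,*
$$\|g_z-\vec f_\rho\|_\rho^2\ge c\min\Big\{\frac nm,\ \Big(\frac{\gamma^2t^2}n\Big)^\beta\Big\}.\tag{2.2}$$

**Proof** We use Assouad's method (see [17]). Choose $x_j\in X$ with $t_j:=|\vec\psi_j(x_j)|\ge t$, and put $v_j=\vec\psi_j(x_j)/t_j$. Define $\theta>0$ by
$$\theta^2=\min\Big\{\frac14,\ \frac n{8m},\ \frac{c_\beta}{M^2}\Big(\frac{\gamma^2t^2}n\Big)^\beta\Big\}.$$
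For $\omega\in\{-1,1\}^n$, let $\rho_\omega$ have the uniform marginal on $\{x_1,\dots,x_n\}$. Given $x_j$, let $y=\pm Mv_j$ with probabilities $(1\pm\theta\omega_j)/2$. The regression function is $\vec f_\omega$, where
$$f_\omega=M\theta\sum_j\omega_j\psi_j/t_j.$$
Testing the infimum in (1.4) with $0$ and with $f_\omega$, we find
$$D(\lambda)\le M^2\theta^2\min\Big\{1,\frac{\lambda n}{\gamma^2t^2}\Big\}\le M^2\theta^2\Big(\frac{\lambda n}{\gamma^2t^2}\Big)^\beta\le c_\beta\lambda^\beta.$$
Thus $\rho_\omega\in\mathcal P(K)$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
$$\frac{m\theta}n\log\frac{1+\theta}{1-\theta}\le\frac{4m\theta^2}n\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for uniformly random $\omega$, the sign of $\langle g_z(x_j),v_j\rangle$ (taken as $1$ at zero) differs from $\omega_j$ with probability at least $1/4$.

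The proportion $H\in[0,1]$ of wrong signs therefore has mean at least $1/4$, so $H\ge1/8$ with probability at least $1/7$. The same is then true for some fixed $\omega$. Finally, $\|g_z-\vec f_\omega\|_\rho^2\ge M^2\theta^2H$, and (2.2) follows because $t^2\le d+1$. $\square$

**Lemma 2.9** *Let $0<h\le1$, $w\ge0$ and $h^{r-1}w\le n^{-a}$. Suppose that $x_1,\dots,x_n\in X$ are at mutual distance at least $2h$, and that the first coordinates satisfy $|x^1-x_j^1|\le w$ for $x\in X\cap B(x_j,h)$. Then $\tau_n\ge ch^{r-1}$.*

**Proof** For small $c$, the function $ch^{r-1}(x^1-x_j^1)\chi((x-x_j)/h)$ is an $(n^{-a},ch^{r-1})$-bump supported in $B(x_j,h)$. $\square$

**Proof of (1.7)** Expanding the quadratic functional about its minimizer gives, for all $f\in\mathcal H_K$,
$$\|\vec f-\vec f_\rho\|_\rho^2+\lambda\|f\|_K^2=D(\lambda)+\|(T+\lambda)^{1/2}(f-f_\lambda)\|_K^2.$$
Take $f=f_{z,\lambda}$ and apply Lemma 2.6. $\square$

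**Proof of (1.8)** Draw $m+1$ independent observations and put
$$J_i=J_{x_i},\qquad A=\sum_{i=1}^{m+1}J_i^*J_i+m\lambda,\qquad\hat f=A^{-1}\sum_{i=1}^{m+1}J_i^*y_i,\qquad G_i=J_iA^{-1}J_i^*.$$
Then $0\preceq G_i\preceq I$. Let $f^{(i)}$ solve (1.2) for the sample without its $i$-th observation. The normal equations give $A(\hat f-f^{(i)})=J_i^*(y_i-J_if^{(i)})$, whence
$$y_i-J_i\hat f=(I-G_i)(y_i-J_if^{(i)}).$$
The loss $\ell_i=|y_i-\pi J_if^{(i)}|^2$ is at most $|y_i-J_if^{(i)}|^2$, so $(1-\|G_i\|)^2\ell_i\le|y_i-J_i\hat f|^2$. As also $\ell_i\le4(d+1)M^2$, we obtain
$$\ell_i\le|y_i-J_i\hat f|^2+8(d+1)M^2\operatorname{tr}G_i.$$

Let $\mu$ be the empirical measure of the $m+1$ inputs. By Lemma 2.3,
$$\sum_i\operatorname{tr}G_i=N_\mu\Big(\frac{m\lambda}{m+1}\Big)\le C\Lambda(\lambda).$$
Since $\hat f$ minimizes $\sum_i|y_i-J_if|^2+m\lambda\|f\|_K^2$, it follows that
$$\sum_i\ell_i\le\sum_i|y_i-J_if_\lambda|^2+m\lambda\|f_\lambda\|_K^2+C\Lambda(\lambda).$$
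Each $\ell_i$ has mean $E\int|y-\pi\vec f_{z,\lambda}(x)|^2d\rho$. Take expectations, divide by $m+1$, and subtract $\int|y-\vec f_\rho(x)|^2d\rho$ from both sides. $\square$

**Proof of (1.9)** For $\lambda=(n_m/m)^{1/\beta}$, (1.6) gives $\tau_{n_m}^2/\lambda\le n_m$. Hence $\Lambda(\lambda)\le2n_m$ and $D(\lambda)\le c_\beta n_m/m$, and (1.8) gives the upper bound.

Put $n'=\max\{1,n_m-1\}$. We claim that
$$\min\Big\{\frac{n'}m,\ \Big(\frac{\tau_{n'}^2}{n'}\Big)^\beta\Big\}\ge c\,\frac{n_m}m.\tag{2.3}$$
For $n_m\ge2$ this follows from the minimality of $n_m$. For $n_m=1$ it follows from $\tau_1\ge c$, which is seen by taking a small multiple of $\chi(\cdot-x)$ with $x\in X$. Now apply Lemmas 2.7–2.8 with $n=n'$, $t=\tau_{n'}/2$ and $\gamma=\gamma_0$. $\square$

**Proof of (1.10)** For $k\ge1$ let $K_k$ be a kernel from Lemma 2.7 with $n=2^{k-1}$ and $t=\tau_n/2$, or $K_k=0$ if $\tau_n=0$. Put
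$$\epsilon_k=\epsilon k^{-2-2/s},\qquad K^*=\sum_{k\ge1}\epsilon_k^2K_k.$$
The series converges uniformly together with the derivatives in (1.1), and (1.1) holds for small $\epsilon\in(0,1]$.

The unit ball of $\mathcal H_{K^*}$ consists of the sums $\sum_k\epsilon_kf_k$ with $\sum_k\|f_k\|_{K_k}^2\le1$. Approximate the $k$-th summand with accuracy $\eta/(2k^2)$; for all large $k$ the zero function suffices. The logarithm of the covering number is then at most
$$\sum_kc_s(2k^2\epsilon_k/\eta)^s=c_s\eta^{-s}(2\epsilon)^s\sum_kk^{-2}.$$
So $K^*\in\mathcal K$ for a small constant $\epsilon$.

Given $m$, choose $k$ with $2^{k-1}\le n'<2^k$. Since $n_m\le(d+1)m$, we have $k\le C\log2m$. Lemma 2.8 applies to $K^*$ with $n=2^{k-1}$ and $\gamma=\gamma_0\epsilon_k$. As $\tau_n^2/n$ is nonincreasing, (2.3) gives $\mathcal R_m(K^*)\ge c\,\epsilon_k^{2\beta}n_m/m$. $\square$

**Proof of Theorem 1.3** (i) Let $\psi_1,\dots,\psi_n$ be $(n^{-a},t)$-bumps with disjoint supports and $t>0$. Choose $x_j\in X$ with $|\vec\psi_j(x_j)|\ge t$. For $i\ne j$ the function $\psi_j$ vanishes near $x_i$, so Taylor's formula gives
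$$t\le C|x_i-x_j|^{r-1}.\tag{2.4}$$
If $n\ge2$, two of the points are within $Cn^{-1/d}$ of each other. This proves the upper bound, the case $n=1$ being trivial. For the lower bound, let $X$ consist of $n$ points at mutual distance at least $cn^{-1/d}$, and use Lemma 2.9 with $w=0$.

(ii) Put $\varepsilon=n^{-a}$. Let $x_1,\dots,x_n$ be $(h,\varepsilon/h)$-flat points at mutual distance at least $2h$, with associated functions $F_j$. On $B(x_j,h)$ we have $|\nabla F_j|\le C$ and $|F_j|\le Ch$. Hence $chF_j\,\chi((\cdot-x_j)/h)$ is an $(\varepsilon,ch)$-bump, and $\tau_n\ge c\varphi_n$.

Conversely, take $\psi_j,x_j,t$ as in (i). Put $h=ct$, with $c\le1/4$ so small that $h\le1$ and, by (2.4), the points are at mutual distance at least $2h$. If $|\nabla\psi_j(x_j)|\ge t/2$, take
$$F=\frac{\psi_j-\psi_j(x_j)}{|\nabla\psi_j(x_j)|}.$$
Its second derivatives are at most $2/t\le1/h$, and $|F|\le4\varepsilon/t\le\varepsilon/h$ on $X$. Otherwise $\varepsilon\ge|\psi_j(x_j)|\ge t/2\ge h^2$, and we take $F(x)=x^1-x_j^1$. In both cases $x_j$ is $(h,\varepsilon/h)$-flat, so $\varphi_n\ge c\tau_n$.

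(iii) Let $\psi$ be an $(\varepsilon,t)$-bump with $\varepsilon=n^{-a}$, let $x\in X_l$, and let $0<u\le c_0$. Let $q$ be the Taylor polynomial of $\psi$ at $x$ of degree $r-1$. By (1.11), the polynomial $v\mapsto q(x+uv)$ is bounded by $\varepsilon+Cu^r$ on $B(e_l,c_0)$. Equivalence of norms on polynomials gives
$$u|\nabla\psi(x)|\le C(\varepsilon+u^r).$$
With $u=c_0\varepsilon^{1/r}$ we get $t\le C\varepsilon^{(r-1)/r}$.

For the lower bound, note that $X$ contains a ball and $a/r\ge1/d$. So Lemma 2.9 applies with $w=h=cn^{-a/r}$.

(iv) Write $b_*=\max\{\frac{\alpha a}{1+\alpha},\frac{1+\alpha a}{d+\alpha}\}$.

*Upper bound.* By (ii), it suffices to bound $h$ when there are $n$ points that are $(h,w)$-flat and at mutual distance at least $2h$, where $w=n^{-a}/h$. Put $h'=h/(4d)$.

If $x$ is flat, the derivative of $F$ in the direction $\nabla F(x)$ is at least $1/2$ on $B(x,2h')$. Therefore $X\cap B(x,2h')$ contains no ball of radius $3w$, since $F$ would oscillate by at least $3w$ on it.

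If $3w>c_0^{1+1/\alpha}h'$, then $h\le Cn^{-a/2}$ and we are done. Otherwise $3w\le h'$ and $L:=(3w/c_0)^\alpha\le c_0$. By (1.11), $B(\tilde x+ue_l,3w)\subset X$ for $\tilde x\in X_l$ and $L\le u\le c_0$. Thus, for every flat point $x$,
$$|\tilde x+ue_l-x|>h',\qquad\tilde x\in X_l,\quad L\le u\le c_0.\tag{2.5}$$
Taking $\tilde x=x$ and $u=L$ gives $h'<L$, hence $h\le Cn^{-\alpha a/(1+\alpha)}$.

Now split each $X_l$ into at most $Ch^{1-d}$ columns whose projections onto $e_l^\perp$ have diameter at most $h'$. If two flat points $x,\tilde x$ of one column had $u=\langle x-\tilde x,e_l\rangle\ge L$, then (2.5) would fail. So the heights $\langle x,e_l\rangle$ of our points in a column lie in an interval of length $L$. These heights differ by at least $h$, so a column holds at most $1+L/h\le CL/h$ of the points. Consequently
$$n\le Ch^{-d}L\le Ch^{-d-\alpha}n^{-\alpha a}.$$
Together with the previous estimate, this gives $h\le Cn^{-b_*}$.

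*Lower bound.* If $b_*\ge a/2$, the cube is an example by (iii). Assume $b_*<a/2$ and put $\zeta=a/b_*-1$. The definition of $b_*$ gives
$$\zeta>1,\qquad\alpha\zeta\le1,\qquad d-\alpha\zeta\ge1/b_*.$$
Choose a multiple $q$ of $4$ so large that $q^{-\alpha\zeta}\le1/8$ and $\sum_{i\ge1}(q^{-i(\zeta-1)}+q^{-i})\le1/4$. For $k\ge1$ set
$$\Delta_k=q^{-k},\qquad w_k=\Delta_k^\zeta,\qquad L_k=w_k^\alpha\ge\Delta_k,\qquad g_k(\xi)=\big(L_k-\operatorname{dist}(\xi,\Delta_k\mathbb Z)^\alpha\big)_+.$$
For $x'=(x^1,\dots,x^{d-1})$ define
$$g(x')=\min\Big\{\sup_kg_k(x^1),\ \operatorname{dist}\big(x',\mathbb R^{d-1}\setminus[\tfrac18,\tfrac78]^{d-1}\big)\Big\},$$
$$X=\{x\in[0,1]^d:\ x^d\le\tfrac12+g(x')\}.$$
Each $g_k$ is $\alpha$-Hölder with constant $1$, and $g$ vanishes near the side faces of the cube. So $X$ is the closure of an $\alpha$-Hölder domain. On $[\frac14,\frac34]^{d-1}$ we have $g(x')=\sup_kg_k(x^1)$.

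Fix $k$ and let $\Gamma=\Delta_k\mathbb Z\cap[\frac14,\frac34)$. Call $\xi\in\Gamma$ good if $\operatorname{dist}(\xi,\Delta_i\mathbb Z)\ge w_i+\Delta_k/4$ for all $i<k$. By periodicity, the proportion of points of $\Gamma$ that fail for a given $i$ is at most $2(w_i+\Delta_k)/\Delta_i$. By the choice of $q$, at least half of $\Gamma$ is good.

Consider the points $x$ with $x^1$ good, $x^2,\dots,x^{d-1}\in\Gamma$, and
$$x^d=\tfrac12+\tfrac12L_k+j\Delta_k,\qquad j\in\mathbb Z,\quad0\le j\le L_k/(2\Delta_k).$$
They lie in $X$ and are at mutual distance at least $\Delta_k$. Their number is at least
$$2^{-d-1}\Delta_k^{\alpha\zeta-d}\ge2^{-d-1}\Delta_k^{-1/b_*}.$$

Let $x$ be such a point and $\tilde x\in X\cap B(x,\Delta_k/4)$. Then $\tilde x^d-\frac12>L_k/4$. But $g_i\le L_k/8$ for $i>k$, and $g_i(\tilde x^1)=0$ for $i<k$ because $x^1$ is good. Hence $g_k(\tilde x^1)>0$, which means $|\tilde x^1-x^1|<w_k$.

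Given $n$, take the least $k$ with $\Delta_k^{-1/b_*}\ge2^{d+1}n$. Then $\Delta_k\asymp n^{-b_*}$ and $\Delta_kw_k=\Delta_k^{a/b_*}\le n^{-a}$. Lemma 2.9 with $h=\Delta_k/4$ and $w=w_k$ gives $\tau_n\ge cn^{-b_*}$. $\square$
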